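# Worst-Case Examples for the Laplace PAC-Bayes Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

If the weights of a linear classifier are drawn from an isotropic Gaussian, its probability of error on an example is a function of the normalized margin. If they are independent Laplace variables with a common scale, the error also depends on how the example is spread over the features. We ask which examples are worst at a given Euclidean margin $t>0$. We prove that the supremum of the error, over all examples in all dimensions, is

$$\max\Big\{\bar\Phi(t/\sqrt2),\ \ \tfrac14(2+\sqrt2\,t)e^{-\sqrt2\,t},\ \ \tfrac12e^{-t}\Big\},$$

where $\bar\Phi$ is the standard normal tail. All three terms are needed. In dimension $d\ne4$, every worst example has $1$, $2$ or $d$ nonzero features, all of the same magnitude. Dimension four is a true exception. Equivalently, we obtain the optimal tail bound for weighted sums of independent Laplace variables with a given variance. We also treat a constraint on the largest feature, and prove that $\frac12e^{-t}$ is a lower bound exactly when $t\le2$. The proofs are analytic, apart from a short table of values of explicit functions.

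## 1 Introduction

PAC-Bayes bounds for linear classifiers are commonly evaluated with Gaussian posteriors. Rotation invariance then reduces the empirical term to the probit loss of the normalized margin [10, 6]. Noy and Crammer [12] replaced the Gaussian with a product of Laplace distributions, which led them to a Huber-like regularizer and to boosting-like algorithms. Their Lemma 3 computes the resulting loss as an alternating sum of $d$ exponentials, whose coefficients involve all the features of the example.

This loss is not a margin loss: two examples with the same norm, at the same distance from the separating hyperplane, are charged differently. It is natural to ask how much the margin still guarantees. *Among all examples with a given margin, which one is most likely to be misclassified?*

There are two obvious candidates. An example with a single nonzero feature suffers the exponential loss of AdaBoost. An example spread evenly over many features suffers almost the probit loss. We show that the second is worst for margins between $0$ and $2.3715\ldots$, and the first is worst for margins above $2.3871\ldots$. In between, both are exceeded by an example with exactly two equal features. No other example is needed.

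The window is narrow, but it shows that the problem cannot be settled by a monotonicity argument that moves every example towards one of the two extremes. Our main step is a second-order analysis showing that all nonzero features of a worst example have the same magnitude.

Section 2 fixes the setting and Section 3 develops the tools. Section 4 finds the worst examples and Section 5 studies the best ones. Section 6 gives a confidence interval and a PAC-Bayes margin bound, and Section 7 compares the results with earlier bounds. The proofs are in the appendices.

## 2 Problem Setting

Throughout, $L,L_k$ are Laplace variables with density $\frac12e^{-|z|}$, $E,E_k$ are exponential variables with mean one, and $Z$ is standard normal. All are independent.

The posterior $Q$ draws $\boldsymbol\omega=\boldsymbol\mu+\sigma(L_1,\dots,L_d)$. For an example $\boldsymbol x\neq0$ with label $y\in\{\pm1\}$, define its *margin* and its *profile* by

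$$t=\frac{y\,\boldsymbol\mu\cdot\boldsymbol x}{\sigma\|\boldsymbol x\|_2},\qquad a_k=\frac{x_k^2}{\|\boldsymbol x\|_2^2}.$$

The profile $\boldsymbol a$ lies in the probability simplex $\Delta_d$. By symmetry, the loss of [12] is

$$\Pr_{\boldsymbol\omega\sim Q}\big(y\,\boldsymbol\omega\cdot\boldsymbol x<0\big)=\ell_{\boldsymbol a}(t):=\Pr\Big(\sum_{k=1}^d\sqrt{a_k}\,L_k>t\Big).$$

We use the last expression for every $\boldsymbol a\ge0$, so that $\ell_{c\boldsymbol a}(\sqrt c\,t)=\ell_{\boldsymbol a}(t)$ for $c>0$. For a profile we have $\ell_{\boldsymbol a}(-t)=1-\ell_{\boldsymbol a}(t)$, so it suffices to study $t>0$.

A profile is *flat of size $n$* if it has $n$ entries equal to $1/n$ and the rest are zero. We write $\ell_n$ for its loss and $\ell_\infty=\lim_n\ell_n$. In particular,

$$\ell_1(t)=\tfrac12e^{-t},\qquad \ell_2(t)=\tfrac14(2+\sqrt2\,t)e^{-\sqrt2\,t},\qquad \ell_\infty(t)=\bar\Phi(t/\sqrt2).$$

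## 3 The Loss as a Function of the Profile

Fix $t>0$. For $v>0$ let

$$\psi(v)=\bar\Phi\big(t/\sqrt{2v}\big),\qquad \kappa(v)=\psi'(v)=\frac{t}{4\sqrt\pi}\,v^{-3/2}e^{-t^2/(4v)},$$

and set both to zero for $v\le0$. These functions are smooth on $\mathbb R$, with all derivatives bounded. For a finite list $\boldsymbol w$ of nonnegative numbers, define

$$h(\boldsymbol w)=\mathrm E\,\kappa'\Big(\sum_iw_iE_i\Big).$$

It is convenient to encode such expectations by rational functions. Let $D=d/dv$ act on smooth functions all of whose derivatives grow at most polynomially. For $u\ge0$, the operator $1-uD$ is invertible on this space, with inverse $g\mapsto\mathrm E\,g(\cdot+uE)$. Hence $F(D)$ is well defined for every rational function $F(\lambda)$ whose finite poles lie in $(0,\infty)$. Put

$$R_u(\lambda)=\frac1{1-u\lambda},\qquad \Lambda(F)=\big(F(D)\kappa\big)(0).$$

The functional $\Lambda$ is linear, and

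$$\Lambda\Big(\lambda^j\prod_iR_{w_i}\Big)=\mathrm E\,\kappa^{(j)}\Big(\sum_iw_iE_i\Big).$$

**Lemma 1** *We have $\ell_{\boldsymbol a}(t)=\mathrm E\,\psi(\sum_ka_kE_k)$ and*

$$\Big(\frac\partial{\partial a_i}-\frac\partial{\partial a_j}\Big)\ell_{\boldsymbol a}(t)=(a_i-a_j)\,h_{ij},\qquad h_{ij}:=h(a_1,\dots,a_d,a_i,a_j).\tag1$$

*Moreover, every $F$ as above satisfies*

$$t^2\Lambda(F)=\Lambda(4\lambda F''+6F').\tag2$$

By (1), the sign of $h$ determines whether making two features less equal increases the loss. The next lemma controls this sign.

**Lemma 2** *Suppose that $\boldsymbol w\ne0$ and $h(\boldsymbol w)\le0$. Then:*

*(a) $h(\boldsymbol w')<0$ whenever $\boldsymbol w'$ is obtained from $\boldsymbol w$ by one or more steps, each of which increases an entry or appends a positive entry.*

*(b) $t^2<6\sum_iw_i$.*

These two lemmas confine a worst profile to a segment joining flat profiles of consecutive sizes. Our main technical result excludes the interior of the segment.

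**Lemma 3** *For every $t>0$ and $n\ge1$, the loss of the profile*

$$\Big(\underbrace{\tfrac{1-\theta}n,\dots,\tfrac{1-\theta}n}_{n},\ \theta\Big),$$

*as a function of $\theta$, has no local maximum in $0<\theta<\frac1{n+1}$.*

## 4 Worst-Case Examples

### 4.1 Reduction to Flat Profiles

We allow a bound on the largest feature, $\|\boldsymbol x\|_\infty^2\le\rho\|\boldsymbol x\|_2^2$. The choice $\rho=1$ imposes no constraint. Let $\boldsymbol a^\rho$ be the profile with $\lfloor1/\rho\rfloor$ entries equal to $\rho$ and any remaining mass in one further entry. It is flat when $1/\rho$ is an integer.

**Theorem 4** *Let $t>0$ and $1/d\le\rho\le1$. Every maximizer of $\ell_{\boldsymbol a}(t)$ over $\{\boldsymbol a\in\Delta_d:\max_ka_k\le\rho\}$ is flat or is a permutation of $\boldsymbol a^\rho$. The maximum therefore equals*

$$\max\Big\{\ell_{\boldsymbol a^\rho}(t),\ \max_{1/\rho\le n\le d}\ell_n(t)\Big\}.$$

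*If $t^2\ge6(1+2\rho)$, it equals $\ell_{\boldsymbol a^\rho}(t)$.*

### 4.2 Choosing Among Flat Profiles

Two flat losses cross at most once, and flat profiles of large size can be compared analytically.

**Lemma 5** *(a) Let $1\le n<n'\le\infty$ and $t_0>0$. If $\ell_n(t_0)\ge\ell_{n'}(t_0)$, then $\ell_n(t)>\ell_{n'}(t)$ for all $t>t_0$.*

*(b) If $n\ge2$, $t>0$ and $t^2\le6-6/n$, then $\ell_n(t)<\ell_{n+1}(t)$.*

This leaves finitely many comparisons of explicit numbers, which are listed in Appendix J. They give our two main results.

**Theorem 6** *Let $t>0$ and $d\ne4$. Every maximizer of $\ell_{\boldsymbol a}(t)$ over $\Delta_d$ is flat of size $1$, $2$ or $d$. For $d=4$, there is a nonempty open interval of margins on which the only maximizers are flat of size $3$.*

**Theorem 7** *Each of the equations $\ell_\infty=\ell_2$ and $\ell_2=\ell_1$ has a unique positive root. These roots are $\tau_1=2.3715\ldots$ and $\tau_2=2.3871\ldots$ respectively, and*

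$$\ell^*(t):=\sup_{d\ge1}\ \max_{\boldsymbol a\in\Delta_d}\ell_{\boldsymbol a}(t)=\begin{cases}\bar\Phi(t/\sqrt2)&0\le t\le\tau_1,\\[2pt] \frac14(2+\sqrt2\,t)e^{-\sqrt2\,t}&\tau_1\le t\le\tau_2,\\[2pt] \frac12e^{-t}&t\ge\tau_2.\end{cases}$$

*Equivalently, $\ell^*=\max\{\ell_\infty,\ell_2,\ell_1\}$ on $[0,\infty)$.*

## 5 Best-Case Examples and Negative Margins

The best examples at margin $t$ are the worst ones at margin $-t$. They have a different shape, with one feature standing above an even background.

**Theorem 8** *Let $t>0$ and $d\ge2$.*

*(a) Every minimizer of $\ell_{\boldsymbol a}(t)$ over $\Delta_d$ is a permutation of $(u,b,\dots,b)$ for some $u\ge b\ge0$. The infimum of the loss over all dimensions and profiles equals*

$$\min_{0\le u\le1}\Pr\big(\sqrt u\,L+\sqrt{2(1-u)}\,Z>t\big).$$

*(b) The minimum over $\Delta_d$ equals $\frac12e^{-t}$ if and only if $t\le2$.*

*(c) If $t\ge\sqrt{12}$, the minimum over $\Delta_d$ equals $\ell_d(t)$.*

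Together with Theorem 7, this places the loss of every example between the exponential and probit losses on two ranges of margins, in opposite orders:

$$\tfrac12e^{-t}\le\ell_{\boldsymbol a}(t)\le\bar\Phi(t/\sqrt2)\qquad(0\le t\le2),$$

$$\bar\Phi(t/\sqrt2)\le\ell_{\boldsymbol a}(t)\le\tfrac12e^{-t}\qquad(t\ge\sqrt{12}).$$

None of the four bounds can be improved without using the dimension or the profile.

## 6 Consequences

Taking $t=\ln(1/\delta)$ in Theorem 7 determines when the confidence interval for a single Laplace variable is valid for all weighted sums.

**Corollary 9** *Let $0<\delta<1$. The inequality*

$$\Pr\Big(\Big|\sum_kx_kL_k\Big|>\|\boldsymbol x\|_2\ln\frac1\delta\Big)\le\delta$$

*holds for all $d$ and all $\boldsymbol x\in\mathbb R^d$ if and only if $\delta\le e^{-\tau_2}=0.0918\ldots$.*

For optimization, [12] makes the loss convex by extending it linearly to negative margins. Let $\ell^{\,lin}_{\boldsymbol a}$ equal $\ell_{\boldsymbol a}$ for $t\ge0$, and its tangent at zero for $t<0$. Define

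$$\ell_{env}(t)=\begin{cases}(1-t)/2&t<0,\\ \ell^*(t)&t\ge0.\end{cases}$$

**Corollary 10** *The function $\ell_{env}$ is convex, and is the pointwise supremum of $\ell^{\,lin}_{\boldsymbol a}$ over all dimensions and profiles.*

*Fix a prior $P$, a constant $c>0$, a level $\delta\in(0,1)$, and a distribution on labeled nonzero examples. With probability at least $1-\delta$ over an i.i.d. sample of size $m$, every posterior $Q$ as in Section 2 satisfies*

$$\Pr_{(\boldsymbol x,y),\ \boldsymbol\omega\sim Q}\big(y\,\boldsymbol\omega\cdot\boldsymbol x<0\big)\le\frac{c\sum_{i=1}^m\ell_{env}(t_i)+\mathrm{KL}(Q\|P)+\ln(1/\delta)}{m(1-e^{-c})},$$

*where $t_i$ is the margin of the $i$th example.*

For a Laplace prior, the divergence is given in closed form by [12, Lemma 2]. The empirical term requires only an inner product and a norm for each example.

## 7 Related Work

The closest tail bound that we know of is due to Li and Tkocz [11]. In our notation, with $\rho=\max_ka_k$, it reads

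$$\ell_{\boldsymbol a}(t)\le e^{-\eta(t\sqrt\rho)/\rho},\qquad \eta(z)=\sqrt{1+z^2}-1-\ln\frac{1+\sqrt{1+z^2}}2 .$$

Its exponent is correct to leading order as $t\to\infty$. Theorem 4 gives the exact worst case under the constraint $\max_ka_k\le\rho$. For example, at $\rho=1$ and $t=3$ their bound is about $0.24$, whereas the optimal bound is about $0.025$.

Sharp tail bounds at fixed variance are known for the larger class of symmetric log-concave laws. See Barthe and Koldobsky [1], and Grechuk and Zabarankin [7], who also treat the nonsymmetric case. The extremal laws there are truncated exponentials and their limits. At one and two standard deviations, the symmetric two-sided bounds are $0.423$ and $0.0657$ [7, Table 1]. For Laplace sums, Theorem 7 gives $0.317$ and $0.0591$.

Majorization settles two neighboring problems. Proschan [13] compares tails when $\|\boldsymbol x\|_1$ is fixed. Eskenazis, Nayar and Tkocz [5] compare moments of sums of Gaussian mixtures when $\|\boldsymbol x\|_2$ is fixed. We use the Gaussian mixture representation as in [5, 11], but our function $\psi$ is neither convex nor concave.

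The first-order part of our argument follows Székely and Bakirov [14], who studied nonnegative Gaussian quadratic forms with a fixed mean. It consists of moving mass between two weights, which adds two exponential variables as in (1), and then tracking a sign. Hallman [8] applies this method to trace estimation, and Brazitikos, Tang and Tkocz [3] use the same differentiation identity for moments. Our sign-change arguments are instances of variation diminishing [9], and the score identity in Appendix H goes back to Blachman [2]. To our knowledge, Lemma 3 and the extremal results of Sections 4 and 5 are new.

## 8 Conclusion

We determined the worst case of the Laplace loss at every positive margin, both in each fixed dimension and over all dimensions. The dimension-free answer consists of the probit loss, the exponential loss, and a short two-feature arc between them. For the best case at margins $2<t<\sqrt{12}$ we obtained a reduction to one real parameter, but no closed form.

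## A Proof of Lemma 1

**Proof:** The variable $\sqrt{2E}\,Z$ has characteristic function $(1+\xi^2)^{-1}$, so it is standard Laplace. Hence $\sum_k\sqrt{a_k}L_k$ is distributed as $(2\sum_ka_kE_k)^{1/2}Z$, which proves the first formula.

We have the elementary identities

$$R_u=1+u\lambda R_u,\qquad \partial_uR_u=\lambda R_u^2,\qquad R_u-R_{u'}=(u-u')\lambda R_uR_{u'}.\tag3$$

The middle one also holds for the corresponding operators, because $\mathrm E[E\,g(v+uE)]=\mathrm E\,g(v+uE_1+uE_2)$. Differentiating $\ell_{\boldsymbol a}(t)=\big(\prod_kR_{a_k}(D)\psi\big)(0)$ therefore gives

$$\frac{\partial\ell_{\boldsymbol a}(t)}{\partial a_i}=\Lambda\Big(R_{a_i}\prod_kR_{a_k}\Big),$$

and the last identity in (3) yields (1).

Next, we claim that $F(D)(vg)=vF(D)g+F'(D)g$. This is immediate for $F=\lambda$, follows for $F=R_u$ from the expectation identity above, and extends to sums and products. At $v=0$ it gives $(F(D)(vg))(0)=(F'(D)g)(0)$. Applying $F(D)$ at zero to the equation

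$$t^2\kappa=4v^2\kappa'+6v\kappa$$

proves (2). ■

## B Proof of Lemma 2

**Proof:** (a) The function $\kappa'$ is positive on $(0,v_0)$ and negative on $(v_0,\infty)$, where $v_0=t^2/6$. The density $p$ of $\sum_iw_iE_i$ is positive and log-concave on $(0,\infty)$. Appending an entry $u>0$ multiplies this density by

$$r(v)=\int_0^v\frac{p(v-z)}{p(v)}\,\frac{e^{-z/u}}u\,dz .$$

By log-concavity, $r$ is strictly increasing. Hence

$$h(\boldsymbol w,u)=\int\kappa'pr<r(v_0)\int\kappa'p\le0 .$$

To increase an entry $b$ to $u>b$, write $R_u=R_b\big(\frac bu+(1-\frac bu)R_u\big)$. The new value of $h$ is then $\frac bu h(\boldsymbol w)+(1-\frac bu)h(\boldsymbol w,u)<0$. Iterating proves (a).

(b) Discard the zero entries and put $G=\prod_iR_{w_i}$. Then $G'=\sum_iw_iGR_{w_i}$, and $G''$ is a positive combination of the functions $GR_{w_i}R_{w_j}$. By (a), we have $\Lambda(\lambda G'')<0$ and

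$$\Lambda(GR_{w_i})=\Lambda(G)+w_i\Lambda(\lambda GR_{w_i})<\Lambda(G).$$

Since $\Lambda(G)>0$, the claim follows from (2). ■

## C Proof of Lemma 3

**Proof:** We treat $n=1$ and $n\ge2$ separately.

**The case $n=1$.** Write the profile as $(\frac12+\epsilon,\frac12-\epsilon)$ with $0<\epsilon<\frac12$. By partial fractions, its loss is $J(\epsilon)=N(\epsilon)/(4\epsilon)$, where

$$N(\epsilon)=\chi(\tfrac12+\epsilon)-\chi(\tfrac12-\epsilon),\qquad \chi(u)=ue^{-t/\sqrt u}.$$

Consequently,

$$4\epsilon^2J'(\epsilon)=\int_0^\epsilon zN''(z)\,dz,\qquad N''(z)=\chi''(\tfrac12+z)-\chi''(\tfrac12-z).\tag4$$

With $\alpha=t/\sqrt u$, we have $\chi''(u)=\alpha^3(1+\alpha)e^{-\alpha}/(4t^2)$. Put $\zeta(\xi)=\ln\chi''(e^\xi)$, so that

$$\zeta'(\xi)=\frac12\Big(\frac{\alpha^2}{1+\alpha}-3\Big),\qquad \alpha=te^{-\xi/2}.$$

This function is strictly decreasing in $\xi$. It is also convex, since the second derivative of $\alpha^2/(1+\alpha)$ with respect to $\ln\alpha$ equals $\alpha-\alpha(1-\alpha)(1+\alpha)^{-3}>0$.

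Suppose that $N''(z)=0$ for some $0<z<\frac12$, and put $u_\pm=\frac12\pm z$ and $\xi_\pm=\ln u_\pm$. Then $\int_{\xi_-}^{\xi_+}\zeta'=0$. Monotonicity gives $\zeta'(\xi_-)>0$, and convexity gives $\zeta'(\xi_-)+\zeta'(\xi_+)\ge0$. Since $u_-<u_+$,

$$\frac d{dz}\ln\frac{\chi''(\frac12+z)}{\chi''(\frac12-z)}=\frac{\zeta'(\xi_+)}{u_+}+\frac{\zeta'(\xi_-)}{u_-}>0 .$$

Thus $N''$ has at most one zero in $(0,\frac12)$, and passes from negative to positive there. By (4), the same is true of $J'$. Hence $J$ has no local maximum.

**The case $n\ge2$.** Suppose that there is a local maximum. After rescaling the profile and $t$, we may assume that it is at $(1,\dots,1,b)$, with $n$ ones and $0<b<1$. Let $J(\epsilon)$ be the loss of $(1-\frac\epsilon n,\dots,1-\frac\epsilon n,b+\epsilon)$. Define

$$G=R_1^{n+1}R_b^2,\qquad \langle F\rangle=\Lambda(GF),\qquad \phi(u)=-\langle\lambda^2R_u\rangle .$$

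By (1),

$$J'(\epsilon)=\Big(b+\epsilon-1+\frac\epsilon n\Big)\,\Lambda\big(\lambda R_{1-\epsilon/n}^{n+1}R_{b+\epsilon}^2\big).$$

The conditions $J'(0)=0$ and $J''(0)\le0$ therefore become

$$\langle\lambda\rangle=0,\qquad 2n\,\phi(b)\le(n+1)\,\phi(1).\tag5$$

The first says that $h$ vanishes on the list consisting of $n+1$ ones and two copies of $b$. Every use of Lemma 2 below is a comparison with this list. From (3) and (5),

$$\langle\lambda R_u\rangle=-u\phi(u),\qquad u\langle\lambda^3R_u\rangle=\phi(0)-\phi(u),\qquad \langle\lambda^3R_u^2\rangle=-\phi'(u).\tag6$$

We derive three estimates, and then show that they contradict (2).

*Step 1.* By Lemma 2(a) and (6), $\phi(u)>0$ for all $u>0$. Since $n\ge2$, (5) implies $\phi(b)<\phi(1)$. We now use an auxiliary lemma, proved in Appendix D.

**Lemma 11** *Let $W=\sum_iw_iE_i$ with all $w_i\ge0$, and let $\phi(u)=-\mathrm E\,\kappa''(W+uE)$. If $\phi>0$ on $(0,\infty)$, then*

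$$\phi(u_2)\ge\min\{\phi(u_1),\phi(u_3)\}\qquad\text{for all }0\le u_1<u_2<u_3 .$$

For $0\le u<b$, the triple $(u,b,1)$ gives $\phi(u)\le\phi(b)<\phi(1)$. For $0<u<b$, the triple $(0,u,1)$ then gives $\phi(u)\ge\phi(0)$. Hence

$$0\le\phi(0)\le\phi(b),\qquad \phi'(0)\ge0.\tag7$$

*Step 2.* Lower two of the ones in the list to $b$. The resulting value of $h$ is positive, since otherwise Lemma 2(a) would contradict (5). Using $(1-\lambda)R_b=1-(1-b)\lambda R_b$, we obtain

$$0<\langle\lambda(1-\lambda)^2R_b^2\rangle=2(1-b)\phi(b)-(1-b)^2\phi'(b).$$

That is,

$$(1-b)\phi'(b)<2\phi(b).\tag8$$

*Step 3.* Take $F=R_1^{n+1}R_b=(1-b\lambda)G$. By (5), $\Lambda(F)=\Lambda(G)>0$. Also,

$$F'=(n+1)FR_1+bG,$$

$$F''=(n+1)(n+2)FR_1^2+2(n+1)b\,GR_1+2b^2GR_b .$$

Lemma 2(a) gives $\Lambda(\lambda F'')<0$ and $\Lambda(FR_1)=\Lambda(F)+\Lambda(\lambda FR_1)<\Lambda(F)$. Hence (2) yields

$$t^2<6(n+1+b).\tag9$$

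*Step 4.* Now take $F=\lambda^2H$, where $H=R_1^nR_b^2=(1-\lambda)G$. Then

$$4\lambda F''+6F'=4\lambda^3H''+22\lambda^2H'+20\lambda H .$$

Using $b(1-\lambda)R_b=1-(1-b)R_b$, we compute

$$H'/G=n+2-2(1-b)R_b,$$

$$H''/G=n(n+1)R_1+(4n+6)bR_b-6b(1-b)R_b^2 .$$

Substituting into (2), applying (5) and (6), and changing signs gives

$$\begin{aligned}t^2\big(\phi(0)-\phi'(0)\big)={}&4n(n+1)\phi(1)+(16n-20+44b)\phi(b)\\&-(4n^2-2n)\phi(0)-24b(1-b)\phi'(b).\end{aligned}$$

By (7) and (9), the left side is at most $6(n+1+b)\phi(b)$. By (5), (7) and (8), the right side is at least

$$\big[8n^2+(16n-20+44b)-(4n^2-2n)-48b\big]\phi(b).$$

Dividing by $\phi(b)>0$, we get $4n^2+12n-26\le10b$. This is impossible for $n\ge2$ and $b<1$. ■

## D Proof of Lemma 11

**Proof:** By continuity we may assume $u_1>0$. If the claim fails, there is $c>0$ with

$$\phi(u_2)<c<\min\{\phi(u_1),\phi(u_3)\}.$$

Call a function *admissible* if it does not take the strict signs $-,+,-$ at any three increasing points.

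First, $\kappa''+c$ is admissible. For $v>0$ we have

$$\kappa'''(v)=\frac{\kappa(v)}{8v^3}\big(z^3-21z^2+105z-105\big),\qquad z=\frac{t^2}{2v}.$$

So $\kappa'''$ is positive for small $v>0$ and has at most three positive zeros. The function $\kappa''+c$ equals $c$ on $(-\infty,0]$ and tends to $c$ at infinity. If it took the signs $-,+,-$, then $\kappa'''$ would take the signs $-,+,-,+$ after its initial positive part. This would require four zeros.

Second, $R_u(D)$ preserves admissibility. Indeed, if $f=R_u(D)g$ with $u>0$, then

$$ue^{-v/u}f(v)=\int_v^\infty g(z)e^{-z/u}\,dz .$$

If $f$ has signs $-,+,-$ at $v_1<v_2<v_3$, then $g$ takes these signs somewhere in $(v_1,v_2)$, $(v_2,v_3)$ and $(v_3,\infty)$ respectively.

It follows that $f(v)=c+\mathrm E\,\kappa''(v+W)$ is admissible. It tends to $c$ at infinity, and

$$\int_0^\infty f(v)e^{-v/u}\,dv=u\big(c-\phi(u)\big).\tag{10}$$

In particular, $f$ is negative somewhere on $(0,\infty)$. So there are $0\le\alpha<\beta<\infty$ such that $f\le0$ on $[\alpha,\beta]$ and $f\ge0$ on the rest of $(0,\infty)$.

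Choose $c_1,c_3$ so that

$$q(v)=c_1e^{-v/u_1}-e^{-v/u_2}+c_3e^{-v/u_3}$$

vanishes at $\alpha$ and $\beta$. The function $1+e^{v/u_2}q(v)$ is a combination of a decreasing and an increasing exponential, and it equals one at two points. This forces $c_1,c_3>0$, so the function is convex. Thus $q\le0$ on $[\alpha,\beta]$ and $q\ge0$ elsewhere, which gives $\int_0^\infty fq\ge0$. But (10) and the choice of $c$ give $\int_0^\infty fq<0$, a contradiction. ■

## E Proof of Theorem 4

**Proof:** Let $\boldsymbol a$ be a maximizer, and consider replacing $(a_i,a_j)$ by $(a_i+\epsilon,a_j-\epsilon)$ for $i\ne j$. By (1) and the continuity of $h$,

$$h_{ij}\le0\ \ \text{if }\rho>a_i\ge a_j>0,\qquad h_{ij}\ge0\ \ \text{if }a_i>a_j.\tag{11}$$

In the case $a_i=a_j$, the first condition holds because the derivative along the path is $2\epsilon(h_{ij}+o(1))$.

Sort the positive entries as $a_1\ge\dots\ge a_r>0$, and suppose that $\boldsymbol a$ is not a permutation of $\boldsymbol a^\rho$. Then $r\ge2$ and $a_{r-1}<\rho$, so $h_{r-1,r}\le0$. Lemma 2(b) gives $t^2<6(1+2\rho)$, which proves the last assertion.

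If $a_1>a_{r-1}$, then Lemma 2(a) gives $h_{1r}<0$, contrary to (11). Hence $a_1=\dots=a_{r-1}<\rho$. If also $a_r<a_1$, then $\boldsymbol a$ is an interior point of the segment in Lemma 3 with $n=r-1$, and small moves along this segment are feasible in both directions. This contradicts Lemma 3, so $\boldsymbol a$ is flat. ■

## F Proof of Lemma 5

**Proof:** (a) Let $V_n$ be the average of $n$ standard exponential variables, let $V_\infty=1$, and put

$$S(v)=\Pr(V_n>v)-\Pr(V_{n'}>v).$$

There is $v_1>0$ such that $S<0$ on $(0,v_1)$ and $S>0$ on $(v_1,\infty)$. This is clear for $n'=\infty$. For finite $n'$, the logarithm of the ratio of the two densities is $(n'-n)(v-\ln v)$ plus a constant. Hence $S'$ has signs $-,+,-$, while $S(0)=S(\infty)=0$.

By Lemma 1, $\ell_n(t)-\ell_{n'}(t)=\int_0^\infty\kappa S$. Therefore

$$\frac{4\sqrt\pi}t\,e^{t^2/(4v_1)}\big(\ell_n(t)-\ell_{n'}(t)\big)=\int_0^\infty v^{-3/2}\,e^{\frac{t^2}4\left(\frac1{v_1}-\frac1v\right)}S(v)\,dv .$$

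The integrand is strictly increasing in $t$ for every $v\ne v_1$, which proves (a).

(b) Rescale the flat profile of size $n$ to a list of $n$ ones, so that the margin becomes $s=t\sqrt n$. At this margin put $g_j=\Lambda(R_1^j)$ and $h_j=\Lambda(\lambda R_1^j)=g_j-g_{j-1}$. For $j\ge2$, equation (2) with $F=R_1^{j-1}$ reads

$$s^2g_{j-1}=4j(j-1)h_{j+1}+6(j-1)g_j.\tag{12}$$

Suppose that $h_{n+1}\ge0$. Lemma 2(a) then forces $h_n>0$, that is, $g_n>g_{n-1}>0$. Equation (12) gives $s^2>6(n-1)$, contrary to the assumption.

Hence $h_{n+1}<0$. By (1), the loss along the segment of Lemma 3 has a positive derivative at $\theta=0$. Its maximum on the closed segment is attained neither there nor in the interior, so $\ell_{n+1}(t)>\ell_n(t)$. ■

## G Proof of Theorems 6 and 7

**Proof:** By Theorem 4 with $\rho=1$, every maximizer is flat. Appendix J gives the following inequalities:

$$\begin{array}{ll}\ell_3<\min\{\ell_2,\ell_5\}&\text{at }t=2.345,\\[2pt] \ell_4<\ell_5<\ell_6<\ell_7<\ell_2&\text{at }t=2.35,\\[2pt] \ell_7<\ell_8<\dots<\ell_{16}\ \text{ and }\ \ell_\infty<\ell_2&\text{at }t=\sqrt{45/8}.\end{array}$$

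Since $45/8=6-6/16$, Lemma 5(b) continues the last chain through all $n\ge16$. Thus, at $t=\sqrt{45/8}$, we have $\ell_n<\ell_{n+1}<\ell_\infty<\ell_2$ for every $n\ge7$.

Let $3\le n<d$ with $d\ne4$. Put $n'=5$ if $n=3$, and $n'=n+1$ otherwise, so that $n<n'\le d$. We have found a margin $t_0$ with

$$\ell_n(t_0)<\min\{\ell_2(t_0),\ell_{n'}(t_0)\}.$$

By Lemma 5(a), $\ell_n<\ell_2$ on $[t_0,\infty)$ and $\ell_n<\ell_{n'}$ on $(0,t_0]$. So size $n$ is never optimal.

For $d=4$, Appendix J shows that $\ell_3>\max\{\ell_1,\ell_2,\ell_4\}$ at $t=2.3439$. By continuity this holds on an open interval, which completes the proof of Theorem 6.

The maximum over $\Delta_d$ is nondecreasing in $d$, and equals $\max\{\ell_1,\ell_2,\ell_d\}$ for $d\ge5$. Letting $d\to\infty$ gives $\ell^*=\max\{\ell_1,\ell_2,\ell_\infty\}$.

Direct evaluation shows that $\ell_2-\ell_\infty$ changes sign in $(2.3715,2.3716)$, and that $\ell_1-\ell_2$ changes sign in $(2.3871,2.3872)$. By Lemma 5(a), these roots are unique, and each difference passes from negative to positive. Since $\tau_1<\tau_2$, the three cases of Theorem 7 follow. ■

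## H Proof of Theorem 8

**Proof:** Let $a_1\ge\dots\ge a_d$ be a minimizer. The argument for (11) now gives, for $i\ne j$,

$$h_{ij}\ge0\ \ \text{if }a_i\ge a_j>0,\qquad h_{ij}\le0\ \ \text{if }a_i>a_j.\tag{13}$$

(a) If $a_2>a_d$, then $h_{2d}\le0$. Lemma 2(a) gives $h_{12}<0$, contrary to (13). Hence $\boldsymbol a=(u,b,\dots,b)$.

By Lemma 1 and the law of large numbers, the loss of this profile tends to $\mathrm E\,\psi(uE+1-u)$ as $d\to\infty$. The convergence is uniform in $u\in[0,1]$, because $\psi$ is Lipschitz. The minimum over $\Delta_d$ is nonincreasing in $d$, so the stated formula follows.

(b) Let $t\le2$ and suppose that $b>0$. We show that $h_{12}<0$, contradicting (13).

We have $h_{12}=\mathrm E\,\kappa'(X+Y)$ for independent gamma variables $X$ and $Y$, where $X$ has shape $2$ and scale $u$, and $Y$ has shape $d$ and scale $b$. Let $p$ be the density of $X+Y$. Differentiating either factor of the convolution gives

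$$\frac{p'(v)}{p(v)}=\mathrm E\Big[\frac1X-\frac1u\,\Big|\,X+Y=v\Big]=\mathrm E\Big[\frac{d-1}Y-\frac1b\,\Big|\,X+Y=v\Big].$$

Add these two expressions with weights $u^2$ and $(d-1)b^2$. Put $\alpha=(u^2+(d-1)b^2)^{-1}>1$, and recall that $u+(d-1)b=1$. By the Cauchy–Schwarz inequality,

$$\frac{p'(v)}{\alpha\,p(v)}=\mathrm E\Big[\frac{u^2}X+\frac{(1-u)^2}Y\,\Big|\,X+Y=v\Big]-1\ge\frac1v-1 .$$

So $p=rp_0$, where $p_0(v)=(ve^{-v})^\alpha$ and $r$ is positive and nondecreasing. As in Appendix B,

$$h_{12}\le r(v_0)\int\kappa'p_0=-r(v_0)\int\kappa\,p_0' .$$

Up to a positive factor, $\int\kappa\,p_0'$ equals

$$\int_0^\infty v^{-3/2}(1-v)e^{-v-1/v}z(v)\,dv,\qquad z(v)=(ve^{-v})^{\alpha-1}e^{(1-t^2/4)/v}.$$

Substituting $v\mapsto1/v$ on $(1,\infty)$ turns this integral into

$$\int_0^1v^{-3/2}(1-v)e^{-v-1/v}\big[z(v)-z(1/v)\big]\,dv .$$

For $0<v<1$ we have $1/v-v>2\ln(1/v)$, that is, $ve^{-v}>v^{-1}e^{-1/v}$. Since $\alpha>1$ and $t\le2$, the bracket is positive. Thus $h_{12}<0$. We conclude that $b=0$, and the minimum is $\ell_1(t)$.

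Conversely, at the profile $(1,0,\dots,0)$ we have $h_{12}=h(1,1)=\frac14(t-2)e^{-t}$. If $t>2$, then by (1) moving a little mass to the second entry strictly decreases the loss.

(c) If $a_i>a_j$ for some $i,j$, then (13) and Lemma 2(b) give $t^2<6(1+a_i+a_j)\le12$. So for $t\ge\sqrt{12}$ all $d$ entries are equal. ■

## I Proof of Corollary 10

**Proof:** The density $f_{\boldsymbol a}$ of $\sum_k\sqrt{a_k}L_k$ is a mixture of centered Gaussians, so it is even and decreasing on $[0,\infty)$. Hence $\ell^{\,lin}_{\boldsymbol a}$ is convex and dominates $\ell_{\boldsymbol a}$.

For $t<0$ it equals $\frac12-f_{\boldsymbol a}(0)\,t$. Letting $t\downarrow0$ in Theorem 8(b) gives $f_{\boldsymbol a}(0)\le\frac12$, with equality for a single feature. Together with Theorem 7, this identifies the supremum as $\ell_{env}$, which is therefore convex.

Catoni's bound [4, 6] states that, for fixed $P$ and $c$, with probability at least $1-\delta$, the true and empirical Gibbs errors of every $Q$ satisfy

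$$(1-e^{-c})\,\mathrm{err}(Q)\le c\,\widehat{\mathrm{err}}(Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}m .$$

Bounding each term of the empirical error by $\ell_{env}(t_i)$ completes the proof. ■

## J Numerical Details

In the notation of Appendix F, the first identity in (3) gives $\ell_n(t)=g_1+\dots+g_n$. Here $s=t\sqrt n$, $g_1=\frac12e^{-s}$ and $g_2=\frac s4e^{-s}$. Equation (12) becomes a recursion with positive coefficients,

$$g_{j+1}=\frac{2j-3}{2j}\,g_j+\frac{s^2}{4j(j-1)}\,g_{j-1}\qquad(j\ge2).$$

The table lists $10^8\,\ell_n(t)$ to within two units. The smallest difference between entries used in Appendix G is more than twenty units.

| $t$ | $n$ | $10^8\,\ell_n(t)$, in the same order |
|---|---|---|
| $2.3439$ | $1,2,3,4$ | 4797635, 4828768, 4828798, 4828772 |
| $2.345$ | $2,3,5$ | 4822673, 4822297, 4822942 |
| $2.35$ | $2,4,5,6,7$ | 4795061, 4791439, 4791583, 4792601, 4794023 |
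| $\sqrt{45/8}$ | $7,8,9,10,11$ | 4655694, 4655807, 4656212, 4656772, 4657406 |
| $\sqrt{45/8}$ | $12,13,14,15,16$ | 4658067, 4658730, 4659377, 4660002, 4660598 |
| $\sqrt{45/8}$ | $\infty,2$ | 4676626, 4676906 |
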